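\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Edge Agreement of Integrator Chains from Sampled Signs of Relative Positions on Digraphs with a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies quantized edge agreement of identical chains of $r$ integrators, including second-order agents, on a fixed directed graph with a spanning tree. The agents are noise-free and share a clock. Once in every sampling period $h$, each of them reads the signs of the relative positions of its neighbors. There is no zooming quantizer, no velocity measurement and no communication channel. We construct a deterministic protocol, depending only on $r$ and $h$, under which the edge states are bounded by $2^{-t/(rh)+O(t^{7/8})}$ for every such graph and every initial state. The exponent $1/(rh)$ does not depend on the network, and on a directed tree no deterministic controller using these readings can improve it. These statements use $\sgn 0=0$. With a strictly two-level sensor the same bound holds for almost every initial state, and for every initial state if a spanning tree is assigned in advance.
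\end{abstract}

\section{Introduction}

Agents in a network usually know the states of their neighbors only through sensors or channels with finitely many output values. A static feedback acting on such data typically leaves a residual error. The standard remedy is to change the scale of the quantizer as the system evolves \cite{BL00,Lib03}. It is natural to ask how many levels exact agreement needs, and whether the quantizer has to be adjustable at all.

For dynamic coders much is known. Zooming was applied to average consensus in \cite{CFFZ09}. One bit per transmission suffices for single integrators on a connected graph \cite{LFXZ11}, two bits for double integrators \cite{LX12}, and $r$ bits for chains of $r$ integrators \cite{QXH16}. Harmonic oscillators on digraphs are treated in \cite{QXH17}. The designs in \cite{LFXZ11,LX12,QXH16,QXH17} are tuned from data on the Laplacian and a bound on the initial states, and the rates they guarantee depend on the graph. For single integrators, \cite{Ols14} dispenses with the initial bound on undirected graphs, and \cite{MORC25} coordinates the zoom over a digraph by means of a known bound on its diameter.

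Fixed sign sensors have also been studied. They yield continuous-time protocols for first-order consensus \cite{CLX11} and formation control \cite{JD15}. They also yield rendezvous of double integrators when combined with velocity feedback \cite{MS18}. Direction is a real obstacle here: even for single integrators, the sum-of-signs protocol can fail on a strongly connected digraph \cite{LWL25}. A stochastic approach recovers the states of neighbors from binary data by using the distribution of the measurement noise \cite{ZWB19}.

Our starting point is the main theorem of Zeng, Wang, Zheng and Zhao \cite[Theorem 1]{ZWZZ16}. It gives asymptotic edge agreement of double integrators on a quasi-strongly connected digraph. Relative positions and velocities are measured continuously through a uniform quantizer with a common zoom variable. The range of the quantizer must exceed a threshold computed from the essential edge Laplacian, and the gains and the zoom schedule are computed from the graph as well.

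By changing the control law, we strengthen that theorem in three respects. As in \cite{ZWZZ16}, the graph is fixed and quasi-strongly connected, the agents are synchronous, and there is no noise.

First, the range condition, the zoom of the sensor, the velocity measurements and the continuous monitoring are all removed. Signs of relative positions, sampled with an arbitrary period $h$, suffice for integrator chains of any order $r$. When the graph is known, as in \cite{ZWZZ16}, a two-level sensor gives agreement from every initial state (Corollary~\ref{cor}).

Second, the graph need not be known. One deterministic rule, without identifiers and without any bound on the size of the network or on the initial state, works on all quasi-strongly connected digraphs (Theorem~\ref{main}). It does so from every initial state if the sensor reports exact ties, and from almost every initial state otherwise.

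Third, the error is at most $2^{-t/(rh)+o(t)}$ on all these graphs. No deterministic controller using the same readings has a better exponent on a directed tree, even if it is centralized and knows the tree (Theorem~\ref{lower}).

To our knowledge, even asymptotic agreement of double integrators on all quasi-strongly connected digraphs, from sampled signs of relative positions alone, has not been established before.

Several ingredients are borrowed. Using the input to extract information from a fixed quantizer goes back to \cite{Del89,KS93}. Our bisection routine adapts the convex knowledge sets of multidimensional binary search \cite{LPV16}. Ordering nodes by a height to exclude cycles is familiar from routing \cite{GB81}, and maxima and minima are combined on rooted networks in \cite{CM21}. The lower bound is the usual volume argument \cite{TM04}. The new step is to maintain a spanning forest by motion alone, in such a way that after a transient no new root appears. Only finitely many mergers of trees then occur, and they do not affect the exponent.

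Section 2 fixes the model and proves two preliminary lemmas. Section 3 gives the protocol and its analysis. Section 4 contains two examples on the limits of sign sensing, and Section 5 concludes.

\section{Basic Notions and Preliminary Results}

\subsection{Graphs and Polynomials}

Let $\G=(\mathcal V,\mathcal E)$ be a digraph of order $N\ge2$ without self-loops, with incidence matrix $E$. The neighbors of $i$ are $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. The graph is \emph{quasi-strongly connected} if it has a directed spanning tree, that is, if some node has a directed path to every node. A \emph{forest} assigns to some nodes $i$ a parent in $\mathcal N_i$ without creating a cycle. The remaining nodes are its \emph{roots}. Following parents from $i$ leads to the \emph{root of $i$}, and the number of steps is the \emph{depth} of $i$.

Fix $r\ge1$ and let $\PP$ be the space of real polynomials of degree less than $r$. For a function $f$ with $r-1$ derivatives put
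\[
\|f\|_t=\max_{0\le s<r}|f^{(s)}(t)| .
\]
Throughout, $c$ denotes a positive constant that depends only on $r$ and may change from one occurrence to the next.

\begin{lemma}\label{poly}
Let $f\in\PP$ and $a\ge0$. Let $I$ be an interval of length at most $T$, where $T\ge2$, and let $t\in I$.
\begin{itemize}
\item[(a)] $\|f\|_t\le T^c\|f\|_{t'}$ for all $t'\in I$.
\item[(b)] If $|f|\le a$ at $r$ distinct integers of $I$, then $\|f\|_t\le T^ca$.
\item[(c)] If $k_0<\dots<k_r$ are integers of $I$ and $(-1)^sf(k_s)\ge-a$ for $0\le s\le r$, then $\|f\|_t\le T^ca$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the formulas of Taylor and Lagrange. For (c), the divided difference of order $r$ of $f$ vanishes:
\[
\sum_{s=0}^r w_s(-1)^sf(k_s)=0,\qquad w_s=\prod_{s'\ne s}|k_s-k_{s'}|^{-1}\in[T^{-r},1].
\]
The numbers $g_s=(-1)^sf(k_s)+a$ are nonnegative and satisfy $\sum w_sg_s=a\sum w_s$. Hence $g_s\le(r+1)T^ra$, and (b) applies.
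\end{proof}

\subsection{Multi-agent System with Sign Quantization}

The agents obey
\begin{equation}\label{dyn}
x_i^{(r)}(t)=u_i(t),\qquad x_i,u_i\in\mathbb R^n,\quad i\in\mathcal V .
\end{equation}
The case $r=2$ is the system of \cite{ZWZZ16}. With $x$ the stack of the $x_i$, the \emph{edge state} $z$ is the stack of the vectors $(E^T\otimes I_n)x^{(s)}$, $0\le s<r$. Edge agreement means $|z(t)|\to0$, where $|\cdot|$ is the Euclidean norm.

At time $kh$, $k=0,1,\dots$, agent $i$ obtains the readings
\begin{equation}\label{read}
b_{ij}(k)=\sgn\bigl(x_j(kh)-x_i(kh)\bigr),\qquad j\in\mathcal N_i ,
\end{equation}
taken componentwise, with $\sgn0=0$. We also consider the \emph{two-level sensor}, which returns $+1$ at zero. It is the sign of the output of the uniform quantizer in \cite{ZWZZ16}, whatever the range, step and zoom variable of that quantizer.

A \emph{local protocol} is a deterministic rule, the same for all agents, that computes $u_i$ on $[kh,(k+1)h)$ from $k$ and the readings of agent $i$ up to time $kh$. Each agent tells its neighbors apart by listing them in an arbitrary fixed order.

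Our protocol treats the coordinates separately, and time can be rescaled. In its description and analysis we therefore take $n=1$ and $h=1$. Positive integer times are called \emph{slots}.

\subsection{Bisection with Perturbed Answers}

For an integer $m\ge1$ set
\begin{equation}\label{par}
\Lambda=2^{m^2},\qquad \eta=2^{-m^2/r+m},\qquad \theta=2^m\eta .
\end{equation}
The following routine runs on a \emph{block} of slots $k+1,\dots,k+m^2$. Identify $g\in\PP$ with $(g(k),\dots,g^{(r-1)}(k))\in\mathbb R^r$, and start from the cube $K_0=\{g:\|g\|_k\le1\}$. At step $s=1,\dots,m^2$, the \emph{query} $\zeta_s$ is the number for which the hyperplane $g(k+s)=\zeta_s$ halves the volume of $K_{s-1}$. On receiving an answer $b_s\in\{-1,0,1\}$, put
\[
K_s=\begin{cases}
\{g\in K_{s-1}:g(k+s)\ge\zeta_s-2\eta\},& b_s\ge0,\\
\{g\in K_{s-1}:g(k+s)\le\zeta_s+2\eta\},& b_s<0 .
\end{cases}
\]
Each $K_s$ is convex and has positive volume. The \emph{output} $\hat f$ is the centroid of $K_{m^2}$. Whatever the answers, $\|\hat f\|_k\le1$, and $|\zeta_s|\le m^c$ if $m\ge2$.

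\begin{lemma}\label{bisect}
Let $m$ be sufficiently large in terms of $r$. Suppose that $f\in\PP$, $\|f\|_k\le1/2$, and
\[
b_s=\sgn\bigl(f(k+s)+w_s-\zeta_s\bigr),\qquad |w_s|\le\eta,\quad 1\le s\le m^2,
\]
with any value of the sign at zero. Then $\|\hat f-f\|_t\le m^c\eta$ for $k\le t\le k+m^2+1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{poly}(a), every $g$ with $\|g-f\|_k\le m^{-c}\eta$ lies in $K_0$ and satisfies $|g-f|\le\eta$ on the block. Such a $g$ survives every cut. Thus $f\in K_{m^2}$ and
\begin{equation}\label{vol}
\vol K_{m^2}\ge m^{-c}\eta^r=m^{-c}2^{rm}2^{-m^2}.
\end{equation}

Let $W_s$ be the length of the range of $g\mapsto g(k+s)$ on $K_{s-1}$. Call step $s$ \emph{thin} if $W_s\le m^2\eta$. A convex body contains the two cones over any hyperplane section whose apexes are extreme in the normal direction. Its volume is therefore at least $1/r$ times the area of the section times the width in that direction. It follows that a slab in which $g(k+s)$ varies by $2\eta$ contains at most the fraction $2r\eta/W_s$ of $K_{s-1}$. So at a step that is not thin,
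\[
\vol K_s\le\tfrac12\bigl(1+4r/m^2\bigr)\vol K_{s-1}.
\]
If fewer than $r$ steps were thin, we would have $\vol K_{m^2}\le 2^{2r}\exp(4r)\,2^{-m^2}$. This contradicts \eqref{vol} for large $m$.

Hence there are at least $r$ thin steps. At each of them $|\hat f(k+s)-f(k+s)|\le m^2\eta$, since $f,\hat f\in K_{s-1}$. Lemma~\ref{poly}(b) completes the proof.
\end{proof}

\section{Sign-Based Edge Agreement under Directed Graph}

\subsection{Protocol Associated with a Spanning Forest}\label{protocol}

Agent $i$ has a \emph{nominal trajectory} $p_i\in\PP$, initially its motion under zero input. It may also have a parent. Initially every agent is a root.

For each slot $k$ the agent chooses, at time $k-1$, a constant \emph{offset} $o_i(k)$. On $[k-1,k]$ it follows the Hermite polynomial of degree at most $2r-1$ that joins its present state to the state of the target $p_i+o_i(k)$ at time $k$. The required input depends only on the difference between this target and the previous one, the target at time $0$ being the initial $p_i$. The agent has chosen this difference itself, so it never needs to know $p_i$ or $x_i$. For $r=2$ the input is affine on each sampling interval.

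The slots are divided into \emph{phases} $m=1,2,\dots$. Phase $m$ uses the parameters \eqref{par} and has three stages. Any offset not specified below is zero.

\medskip
\emph{Stage 1: search.} Every agent sets its \emph{radius} $\mu_i$ to $0$. Every agent with a parent starts \emph{searching}. For $\kappa=-m^2,\dots,m^2$ in turn there is a \emph{test} on $r+1$ consecutive slots $k_0,\dots,k_r$. A searching agent $i$ with parent $j$ uses the offsets
\[
o_i(k_s)=-(-1)^s\Lambda^\kappa .
\]
If $b_{ij}(k_s)=(-1)^s$ for all $s$, the agent \emph{locks}: it stops searching and sets $\mu_i=\Lambda^{\kappa+1}$.

\medskip
\emph{Stage 2: tracking.} There are $m$ blocks of $m^2$ slots. In each block, every agent with $\mu_i>0$ runs the bisection routine. At step $s$ it uses the offset $\mu_i\zeta_s$ and takes the reading of its parent as the answer. After the last reading of the block it uses its output $\hat f_i$ to update
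\[
p_i\leftarrow p_i+\mu_i\hat f_i,\qquad \mu_i\leftarrow\theta\mu_i .
\]

\emph{Stage 3: selection.} This stage is a single slot, denoted by $\tau_m$. Let $\sigma_m=(-1)^{\lfloor\sqrt m\rfloor}$. Every agent uses the offset $-\sigma_m\mu_i$. Say that a neighbor $j$ is \emph{ahead} of $i$ if $b_{ij}(\tau_m)=\sigma_m$. An agent with neighbors polls one of them, $\nu_i(m)$, going through its list cyclically as $m$ increases. If $\nu_i(m)$ is ahead, it becomes the parent. Otherwise the agent keeps its old parent if it has one and that parent is ahead. In all other cases the agent is a root in the next phase.

\medskip
This is a local protocol. With $\tau_0=0$,
\begin{equation}\label{time}
\tau_m-\tau_{m-1}=(r+1)(2m^2+1)+m^3+1,\qquad\text{so}\qquad \tau_m=\tfrac14m^4+O(m^3).
\end{equation}
After the selection, $\sigma_mx_i(\tau_m)$ increases strictly from each agent to its parent. Hence the parents always form a forest.

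Let $\RR_m$ be the set of roots during phase $m$. A root has zero offsets and keeps its nominal trajectory throughout the phase. Let $y_i^m$ be the nominal trajectory of the root of $i$ in phase $m$. Using the nominal trajectories at the start of that phase, define
\begin{align*}
M_m&=\max\Bigl\{2^{-m^4},\ \max_{i,j}\|p_i-p_j\|_{\tau_{m-1}}\Bigr\},&
D_m&=\max_{a,b\in\RR_m}\|p_a-p_b\|_{\tau_m},\\
\gamma_m&=2^{-m^3/r+(N+4)m^2},& \eps_m&=\gamma_mM_m .
\end{align*}

In the next two lemmas $\G$ is quasi-strongly connected and $|z(0)|\le R$. ``Large $m$'' means $m\ge m_0$, where $m_0$ depends only on $r,N,R$. By \eqref{time}, each use of Lemma~\ref{poly} within $[0,\tau_{2m}]$ costs a factor $m^c$.

\begin{lemma}\label{phase}
For large $m$ we have $M_m\le2^{m^4-m^3}$, and the following hold for all $i,j$.
\begin{itemize}
\item[(a)] At the end of phase $m$, $\|p_i-y_i^m\|_{\tau_m}\le\eps_m$ and $|x_i(\tau_m)-y_i^m(\tau_m)|\le\eps_m$.
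\item[(b)] $\RR_{m+1}\subseteq\RR_m$.
\item[(c)] At every slot $k$ of phase $m$, $\|x_i-x_j\|_k\le2^{(N+2)m^2}M_m$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A priori bound.} Whatever the readings, no radius in phase $l$ exceeds $2^{l^2(l^2+1)}(2^{2l})^l=2^{l^4+3l^2}$. An update changes $p_i$ by a polynomial whose norm at the start of the block is at most $\mu_i$. Each agent makes fewer than $m^2$ updates before phase $m$. Hence, for large $m$,
\begin{equation}\label{apriori}
M_m\le m^c\bigl(NR+2^{(m-1)^4+3m^2}\bigr)\le2^{m^4-m^3}\le\Lambda^{m^2-N}.
\end{equation}

\emph{Search.} Let $i$ have parent $j$ and be searching during test $\kappa$. Suppose that $j$ is searching too. Then their offsets cancel. If $i$ locked, Lemma~\ref{poly}(c) with $a=0$ would give $p_j=p_i$, contradicting $b_{ij}(k_1)=-1$. So $i$ can lock only if $j$ is a root or has locked in an earlier test. In that situation
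\begin{equation}\label{test}
(-1)^s(x_j-x_i)(k_s)=(-1)^s(p_j-p_i)(k_s)+\Lambda^\kappa .
\end{equation}
If $i$ locks, Lemma~\ref{poly}(c) gives $\|p_j-p_i\|_t\le m^c\Lambda^\kappa\le\Lambda^{\kappa+1}/2$ throughout the stage. Therefore
\begin{equation}\label{inv}
\|p_j-p_i\|_k\le\mu_i/2,\qquad \mu_j\le\mu_i/\Lambda ,
\end{equation}
where $k$ is the last slot of the stage.

We next show that every agent with a parent does lock. Let $\kappa^*$ be the least integer with $\Lambda^{\kappa^*}\ge\Lambda M_m$, so that $\Lambda^{\kappa^*}<\Lambda^2M_m$. From $M_m\ge\Lambda^{-m^2}$ and \eqref{apriori},
\[
-m^2<\kappa^*\le\kappa^*+N-2<m^2 .
\]
During the stage $|p_j-p_i|\le m^cM_m<\Lambda^{\kappa^*}$, so the right side of \eqref{test} is positive for $\kappa\ge\kappa^*$. By induction on $d$, an agent of depth $d\ge1$ locks no later than test $\kappa^*+d-1$. Since $d\le N-1$, all radii satisfy
\begin{equation}\label{radius}
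\mu_i\le\Lambda^{N+1}M_m .
\end{equation}

\emph{Tracking.} Suppose that \eqref{inv} holds before the block $k+1,\dots,k+m^2$, and put $f=(p_j-p_i)/\mu_i$. The answers of agent $i$ have the form required in Lemma~\ref{bisect}, with
\[
w_s=o_j(k+s)/\mu_i,\qquad |w_s|\le m^c/\Lambda\le\eta .
\]
After the update, the difference of the nominal trajectories is $\mu_i(f-\hat f_i)+\mu_j\hat f_j$, the last term being absent if $j$ is a root. At both times $k+m^2$ and $k+m^2+1$ its norm is at most
\[
\mu_i\bigl(m^c\eta+m^c/\Lambda\bigr)\le\theta\mu_i/2 .
\]
All radii are multiplied by $\theta$. So \eqref{inv} holds before the next block, and after the last block it holds with $k=\tau_m$.

By \eqref{radius}, the final radii are at most $\theta^m\Lambda^{N+1}M_m=\eps_m/\Lambda$. Summing \eqref{inv} along the path from $i$ to its root, and adding the offset of $i$, proves (a).

\emph{Selection.} If $j$ is the old parent of $i$, then \eqref{inv} gives
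\[
\sigma_m(x_j-x_i)(\tau_m)=\sigma_m(p_j-p_i)(\tau_m)+\mu_i-\mu_j\ge\mu_i\bigl(\tfrac12-\Lambda^{-1}\bigr)>0 .
\]
Thus $j$ is ahead of $i$, and $i$ does not become a root. This proves (b).

Finally, $\theta\le1$, so \eqref{radius} holds throughout the phase. At any slot of the phase, each offset and the norm of the accumulated change of each $p_i$ are at most $m^c\Lambda^{N+1}M_m$. The differences of the nominal trajectories held at the start of the phase have norm at most $m^cM_m$. This gives (c).
\end{proof}

By part (b), an agent that is a root in phase $m\ge m_0$ has been a root since phase $m_0$. Its nominal trajectory has not changed since then. For such an agent $a$ we denote this trajectory by $P_a$. Part (a), the inequality $\eps_m\ge2^{-(m+1)^4}$ and Lemma~\ref{poly}(a) give, for large $m$,
\begin{equation}\label{rec}
M_{m+1}\le D_m+2\eps_m,\qquad D_l\le m^cM_m\quad(m\le l\le2m).
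\end{equation}

It remains to control the distance between different roots. Put $m^+=(\lfloor\sqrt m\rfloor+r+2)^2$, so that $m<m^+\le m+c\sqrt m$. Call phase $m$ \emph{regular} if $\RR_{m^+}=\RR_m$. The next lemma shows that if no root is about to disappear, then the roots are already close.

\begin{lemma}\label{merge}
If $m$ is large and regular, then $D_m\le N^2m^c\eps_m$.
\end{lemma}

\begin{proof}
For large $m$ we have $m^+\le2m$, and $\gamma_l\le\gamma_m\le1/4$ for $l\ge m$. By \eqref{rec}, $M_{l+1}\le m^cM_m+M_l/2$ for $m\le l\le2m$. Induction gives $M_l\le2m^cM_m$, and hence
\[
\eps_l\le\eps:=2m^c\eps_m\qquad(m\le l\le2m).
\]
By regularity and Lemma~\ref{phase}(b), $\RR_l=\RR_m$ for $m\le l\le m^+$.

\emph{One selection.} Let $m\le l<m^+$, and let $j$ be $i$ or $\nu_i(l)$. Let $a$ be the root of $i$ in phase $l+1$. We claim that $\sigma_lx_a(\tau_l)\ge\sigma_lx_j(\tau_l)$. For $j=i$ this holds because parents are ahead. If $j=\nu_i(l)$ is not ahead of $i$, it follows from the case $j=i$. If $j$ is ahead, then $j$ is the new parent of $i$, so $a$ is also the new root of $j$, and the claim holds again.

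Since $a\in\RR_l$, we have $x_a(\tau_l)=P_a(\tau_l)=y_i^{l+1}(\tau_l)$. Lemma~\ref{phase}(a) now yields
\begin{equation}\label{mono}
\sigma_l\bigl(y_i^{l+1}(t)-y_j^l(t)\bigr)+\eps\ge0\qquad\text{at }t=\tau_l .
\end{equation}
The left side is one of the polynomials $P_a-P_b+\eps$ with $a,b\in\RR_m$. Those among them that are not identically zero have at most $(r-1)N^2$ real zeros in total.

\emph{One run of equal directions.} Fix an integer $q$ with $\lfloor\sqrt m\rfloor+1\le q\le\lfloor\sqrt m\rfloor+r+1$. The $2q+1$ phases $l$ with $q^2\le l<(q+1)^2$ lie between $m$ and $m^+$, and all have $\sigma_l=(-1)^q$. For large $m$ they contain $rN^2$ disjoint groups of $N^2$ consecutive phases. Choose a group $l_0,\dots,l_0+N^2-1$ such that $[\tau_{l_0},\tau_{l_0+N^2-1}]$ contains none of the zeros above. For every $l$ in this group, \eqref{mono} then also holds at the common time $t_q:=\tau_{l_0}$.

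Take a node with a directed path to every node, and let $a_0\in\RR_m$ be its root in phase $m$. Then $a_0$ also has a directed path to every node. Let $a\in\RR_m$, and take a path from $a_0$ to $a$ with at most $N-1$ edges. Each edge is polled at least once in any $N-1$ consecutive phases. Walk along the path, waiting at each node until the next edge is polled. This gives nodes $i_0=a_0,i_1,\dots,i_{N^2}=a$ such that $i_s$ is $i_{s+1}$ or $\nu_{i_{s+1}}(l_0+s)$.

Add the inequalities \eqref{mono} for $(i,j,l)=(i_{s+1},i_s,l_0+s)$ at $t=t_q$. The sum telescopes. Since $a_0$ and $a$ are roots in all these phases, we obtain
\[
(-1)^q\bigl(P_a(t_q)-P_{a_0}(t_q)\bigr)\ge-N^2\eps .
\]

\emph{Alternation.} The last inequality holds for $r+1$ consecutive values of $q$, with the same $a_0$, at increasing integer times in $[\tau_m,\tau_{2m}]$. Lemma~\ref{poly}(c), applied to $P_a-P_{a_0}$ or its negative, gives $\|P_a-P_{a_0}\|_{\tau_m}\le m^cN^2\eps$. As $a\in\RR_m$ was arbitrary, the lemma follows.
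\end{proof}

\subsection{Main Result and Convergence Analysis}

\begin{theorem}\label{main}
Let the agents \eqref{dyn} use the readings \eqref{read} and the local protocol of Section~\ref{protocol}, which depends only on $r$ and $h$. For all $n$, $N$ and $R>0$ there is a constant $C=C(r,h,n,N,R)$ with the following property. On every quasi-strongly connected digraph of order $N$, and for every initial state with $|z(0)|\le R$,
\begin{equation}\label{rate}
|z(t)|+\max_i|u_i(t)|\le C\,2^{-t/(rh)+Ct^{7/8}}\qquad(t\ge0).
\end{equation}
Moreover, there is an $\mathbb R^n$-valued polynomial $P$ of degree less than $r$ such that $|x_i^{(s)}(t)-P^{(s)}(t)|$ obeys the same bound for all $i$ and all $s<r$.
\end{theorem}

\begin{proof}
Take $n=h=1$, and let $C$ denote constants depending only on $r,N,R$. By \eqref{rec} and Lemma~\ref{merge}, after enlarging $m_0$ we have for $l\ge m_0$
\begin{equation}\label{step}
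\log_2\frac{M_{l+1}}{M_l}\le
\begin{cases}
(N+5)l^2-l^3/r,& l\text{ regular},\\
(N+5)l^2,&\text{otherwise}.
\end{cases}
\end{equation}

The sets $\RR_l$, $l\ge m_0$, are nonempty and nonincreasing, so they change at most $N-1$ times. If $l<m$ is not regular, one of these changes occurs within $c\sqrt m$ phases after $l$. Hence at most $cN\sqrt m$ phases in $[m_0,m)$ are not regular. Summing \eqref{step} and using $M_{m_0}\le2^{m_0^4}$ gives
\begin{equation}\label{sum}
\log_2M_m\le m_0^4+(N+5)m^3-\frac1r\sum_{l=m_0}^{m-1}l^3+cNm^{7/2}\le-\frac{m^4}{4r}+Cm^{7/2}.
\end{equation}

Some agent $a$ belongs to all $\RR_m$, $m\ge m_0$. Put $P=P_a$. At each slot $k$ of a phase $m\ge m_0$, the state of agent $a$ is that of $P$. Also $k=m^4/4+O(m^3)$ by \eqref{time}. Lemma~\ref{phase}(c) and \eqref{sum} therefore give
\begin{equation}\label{slots}
\|x_i-P\|_k\le C\,2^{-k/r+Ck^{7/8}} .
\end{equation}
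Before phase $m_0$, all offsets and updates are bounded in terms of $m_0$ and $r$. So \eqref{slots} holds for all integers $k\ge0$ after enlarging $C$.

On $[k,k+1]$ the function $x_i-P$ is a polynomial of degree at most $2r-1$. By Hermite interpolation, its derivatives of orders $0,\dots,r$ there are bounded by $c(\|x_i-P\|_k+\|x_i-P\|_{k+1})$. Its derivative of order $r$ is $u_i$. This proves all the assertions.
\end{proof}

\begin{corollary}\label{cor}
Let the sensor be the two-level one.
\begin{itemize}
\item[(a)] With the same protocol, the conclusions of Theorem~\ref{main} hold for Lebesgue-almost every initial state.
\item[(b)] If the parents are fixed in advance along a directed spanning tree and are never reselected, the conclusions hold for every initial state.
\end{itemize}
\end{corollary}

\begin{proof}
(a) At a given sampling time, the displacement of each agent from its zero-input motion is determined by finitely many readings. It therefore takes finitely many values. A tie on an edge at that time confines the initial state to a finite union of hyperplanes. Outside a countable union of hyperplanes no tie ever occurs, and the two sensors produce the same trajectory.

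(b) The proofs of Lemma~\ref{bisect} and of Lemma~\ref{phase}(a),(c) do not depend on the value of the sign at zero. There is only one root, so $D_m=0$ and $M_{m+1}\le2\eps_m$ for large $m$. This implies \eqref{sum}, and the rest of the proof of Theorem~\ref{main} is unchanged.
\end{proof}

The next theorem shows that $1/(rh)$ is the largest exponent that can be guaranteed on all quasi-strongly connected digraphs.

\begin{theorem}\label{lower}
Let $\G$ be a directed tree. Consider any deterministic controller, possibly centralized and designed for $\G$, that computes locally integrable inputs causally from the readings of either sensor. Then for almost every $z(0)$,
\[
|z(kh)|>k^{-2}\,2^{-k/r}\qquad\text{for all sufficiently large }k .
\]
\end{theorem}

\begin{proof}
On a tree, $z(0)$ ranges over all of $\mathbb R^d$, where $d=rn(N-1)$, and the readings are functions of $z$. We have $z(kh)=\Phi^kz(0)+w_k$, where $\Phi$ is the transition matrix of the integrator chains over one period. Here $\det\Phi=1$, and $w_k$ is determined by the readings at times $0,h,\dots,(k-1)h$.

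As in Corollary~\ref{cor}(a), ties occur only for a null set of $z(0)$. Outside this set, $w_k$ takes at most $2^{n(N-1)k}=2^{dk/r}$ values. The set of $z(0)$ with $|z(kh)|\le\delta$ thus has measure at most $2^{dk/r}(2\delta)^d$. For $\delta=k^{-2}2^{-k/r}$ this equals $(2/k^2)^d$, which is summable. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}
For $r=2$, Corollary~\ref{cor}(b) gives the conclusion of \cite[Theorem 1]{ZWZZ16}, edge agreement from every initial state, without the range condition of that theorem. It uses one bit per tree edge, coordinate and sample. Since $h$ is arbitrary, the bit rate can be any positive number.
\end{remark}

\begin{remark}
The feedback is not the weighted sum of quantized differences used in \cite{ZWZZ16}. It has memory, and it replaces the zoom of the sensor by probing motions of the agents. We do not claim robustness to noise or to clock errors. The network enters \eqref{rate} only through $C$, but $C$ and the transient inputs can be very large.
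\end{remark}

\section{Examples}

Two examples with $N=2$ and $n=h=1$ show that two restrictions in our results come from the sensor.

\begin{example}[Ties]
With the two-level sensor, no local protocol makes both agents converge to a common $P\in\PP$ on every quasi-strongly connected digraph of order two and from every initial state. So ``almost every'' cannot be replaced by ``every'' in Corollary~\ref{cor}(a), whatever local protocol is used.

Suppose that such a protocol exists. Let $d_1(t)$ be the displacement from zero-input motion of an agent that has one neighbor and always reads $+1$. Let $d_0(t)$ be that of an agent without neighbors. The first occurs on the two-cycle with equal initial states, and the second on the graph with the single edge $(1,2)$. Both are therefore asymptotic to elements of $\PP$, and $d_1(t)-d_0(t)\le A(1+t)^{r-1}$ for some $A$ and all $t\ge0$.

On the single edge, choose initial states for which the zero-input motion of $x_1-x_2$ is $(A+1)(1+t)^{r-1}$. By induction on the sampling times, agent $2$ always reads $+1$ and $x_1-x_2\ge1$. This is a contradiction.
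\end{example}

\begin{example}[Small initial errors]
Theorem~\ref{main} gives convergence that is uniform on bounded sets of initial edge states. It does not give Lyapunov stability of $z=0$, and no local protocol that achieves agreement on the single edge from all initial states can give it.

Let $x_1(0)-x_2(0)=\delta>0$, with equal higher derivatives, and write $x_1-x_2=\delta+d(t)$. For $\delta=1$, agreement forces a first slot $k$ with $d(k)\ne0$. All earlier readings equal $+1$. By induction they are the same for every $\delta>0$, and so is $d(k)$. Hence $x_1(k)-x_2(k)=\delta+d(k)$ does not tend to zero with $\delta$.
\end{example}

\section{Conclusion}

Synchronous, noise-free integrator chains reach edge agreement on every fixed digraph with a spanning tree from sampled signs of relative positions. The protocol needs no knowledge of the network. It works from every initial state when ties are reported, and from almost every initial state with a two-level sensor. Its exponent $1/(rh)$ is the same on all such graphs and is optimal on directed trees. We leave open whether this exponent can be kept under switching graphs or without a common clock.

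\end{document}
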